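\documentclass[11pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
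\DeclareMathOperator{\kl}{kl}

\title{\textbf{A Short Proof of the Regret Bound for Reinforcement\\
Learning with Once-per-Episode Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Pacchiano, Bartlett and Jordan gave a $\sqrt{N}$ regret bound for an optimistic algorithm that sees one binary label, drawn from a logistic model, in each of $N$ episodes. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. Its only probabilistic inputs are Markov's inequality and the Chernoff bound for the binomial distribution. Minkowski's inequality handles the unknown transitions, and one Gaussian integral handles the unknown reward parameters. The bound that results is somewhat stronger than the original.
\end{abstract}

\section{Introduction}

In many reinforcement learning (RL) tasks a finished attempt can be judged a success or a failure, although its individual steps cannot be scored. Chatterji, Pacchiano, Bartlett and Jordan~\cite{CPBJ21} modeled this situation by a Markov decision process with $S$ states, $A$ actions and horizon $H$, in which each trajectory receives a single binary label. The label follows a logistic model in $d$ features of the whole trajectory, so the best policy may depend on the history. Their main theorem bounds the regret over $N$ episodes of a variant of the UCBVI algorithm~\cite{AOM17}.

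Their proof has two substantial parts. The first is a pair of concentration lemmas for the transitions, which use a time-uniform martingale inequality, a union bound over all sub-trajectories and a net of value functions. The second is a confidence bound for regularized logistic regression. It is imported from Russac et al.~\cite{RFCG21}, and rests in turn on a self-normalized Bernstein inequality of the kind introduced by Faury et al.~\cite{FACF20}.

We prove the theorem without any of these tools (see Theorem~\ref{thm:main}). For the transitions we concentrate only binomial proportions. A deterministic lemma then transfers these estimates to all policies and all bounded functions of the trajectory at once. For the labels we average the likelihood ratio over a Gaussian centered at the true parameter. This gives a single inequality that controls both the norm of the estimator and its error on the data, and the confidence bound follows in a few lines.

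The new proof also repairs a step of the old one. When the bonuses are summed in \cite[Appendix~B.4]{CPBJ21}, the visit counts are taken to add up to $N$, whereas they add up to about $NH$. With this corrected, that argument gives $H^{3/2}\sqrt{(H+S)SAN}$ where the theorem claims $H\sqrt{(H+S)SAN}$. We obtain the claimed rate for every $N$, and for large $N$ we improve it by a factor of $\sqrt{H}$.

Section~\ref{s:prelim} fixes the notation and the model, and Section~\ref{s:main} states the algorithm and the theorem. Section~\ref{s:related} credits the ideas that we use, and Section~\ref{s:discussion} contains closing remarks. Complete proofs are in the two appendices.

\section{Preliminaries}\label{s:prelim}

The model and the assumptions are those of~\cite{CPBJ21}.

\subsection{Notation}

We write $[k]=\{1,\ldots,k\}$, $\norm{\cdot}$ for the Euclidean norm, and $\norm{\z}_{\bG}^2=\z^\top\bG\z$. The symbol $\tO$ hides absolute constants and powers of logarithms of the problem parameters and of the inverse failure probability. The logistic function is $\mu(z)=1/(1+e^{-z})$. It satisfies $0<\mu'\le 1/4$, and $\log\mu'$ is $1$-Lipschitz because its derivative is $1-2\mu$.

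\subsection{The Setting}

The state space $\cS$ has $S$ elements and the action space $\cA$ has $A$ elements. An episode produces a trajectory $\tau=(s_1,a_1,\ldots,s_H,a_H)$. We write $\tau_h$ for its first $h$ state-action pairs and $\Gamma$ for the set of all trajectories. The state $s_1$ has a known distribution, a policy $\pi$ draws $a_h$ from a distribution that may depend on $(\tau_{h-1},s_h)$, and $s_{h+1}\sim P(\cdot\mid s_h,a_h)$ for an unknown kernel $P$. For any kernel $K$, let $\E_K^\pi$ denote the expectation over the trajectory when $\pi$ is run with $K$ in place of $P$. The learner knows a feature map $\phi:\Gamma\to\R^d$.

\begin{assumption}[Logistic model]\label{a:logistic}
There is an unknown $\w_\star\in\R^d$ such that, given the trajectory $\tau$ of an episode and all earlier episodes, the label of that episode is Bernoulli with mean $r(\tau):=\mu(\w_\star^\top\phi(\tau))$.
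\end{assumption}

\begin{assumption}[Bounded features and parameters]\label{a:bounded}
Every $\tau\in\Gamma$ has $\norm{\phi(\tau)}\le1$, and $\norm{\w_\star}\le B$ for a known $B>0$.
\end{assumption}

In episode $t$ the learner plays a policy $\pi^{(t)}$ and observes a trajectory $\tau^{(t)}$ and a label $y^{(t)}$. We abbreviate $\x_t:=\phi(\tau^{(t)})$. Let $\pi_\star$ maximize $\E_P^\pi[r]$ over all policies. The regret is
\[
\cR(N):=\sum_{t=1}^N\big(V_\star-V^{(t)}\big),\qquad\text{where}\quad V_\star:=\E_P^{\pi_\star}[r]\quad\text{and}\quad V^{(t)}:=\E_P^{\pi^{(t)}}[r].
\]
Finally, $\E_t$ denotes the conditional expectation given $\pi^{(t)}$ and everything that precedes episode $t$.

\section{An Optimistic Algorithm that Uses Trajectory Labels}\label{s:main}

We recall the estimators and bonuses of~\cite{CPBJ21}, which depend on a parameter $\delta\in(0,1]$. The estimate $\hw_t$ is the minimizer over $\R^d$ of $\cL_t(\w):=\ell_t(\w)+\norm{\w}^2/2$, where
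\[
\ell_t(\w):=-\sum_{q<t}\Big[y^{(q)}\log\mu(\w^\top\x_q)+(1-y^{(q)})\log\big(1-\mu(\w^\top\x_q)\big)\Big].
\]
The curvature constant, the design matrix and the confidence radius are given by
\begin{gather*}
\kappa:=\max_{\tau\in\Gamma}\,\sup_{\norm{\w}\le B}\frac{1}{\mu'(\w^\top\phi(\tau))},\qquad
\bS_t:=\kappa\bI+\sum_{q<t}\x_q\x_q^\top,\\
\beta_t:=\Big(1+B+\rho_t\big(\sqrt{1+B}+\rho_t\big)\Big)^{3/2},\qquad
\rho_t:=d\log\Big(4+\frac{4t}{d}\Big)+2\log\frac{N}{\delta}+\frac12 .
\end{gather*}
Note that $\kappa\ge4$ and $\rho_t\ge1$. In Appendix~\ref{app:labels} we prove the following confidence bound.

\begin{lemma}\label{l:labels}
Let $\gamma_t:=\sqrt{\rho_t(\rho_t+B^2)}$. With probability at least $1-\delta$, for all $t\in[N]$ and $\tau\in\Gamma$,
\[
\big|\mu(\hw_t^\top\phi(\tau))-r(\tau)\big|\le\sqrt{\kappa}\,\gamma_t\norm{\phi(\tau)}_{\bS_t^{-1}} .
\]
\end{lemma}

Since $\beta_t^2\ge(\rho_t+B)^3\ge\gamma_t^2$, the same bound holds with $\beta_t$ in place of $\gamma_t$.

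Let $N_t(s,a)$ be the number of transitions out of $(s,a)$ observed before episode $t$. Let $\hP_t(\cdot\mid s,a)$ be the empirical distribution of their destinations, or the uniform distribution if there are none. The state-action bonus is $\xi^{(t)}_{s,a}:=\xi(N_t(s,a))$, where $\xi(0)=\xi(1):=2$ and, for $n\ge2$,\footnote{Two conventions are implicit in~\cite{CPBJ21}. A visit is counted when its successor state is observed, so that $\hP_t$ is a probability kernel. The formula for the bonus is undefined at $n=1$, and there we use the cap $2$, as is done at $n=0$.}
\[
\xi(n):=\min\Big\{2,\,4\sqrt{L(n)/n}\Big\},\qquad
L(n):=\log\frac{6(SAH)^H(8NH^2)^S\log n}{\delta}.
\]
The optimistic reward of a trajectory is the sum of the two terms
\[
\bar\mu_t(\tau):=\min\Big\{\mu(\hw_t^\top\phi(\tau))+\sqrt\kappa\,\beta_t\norm{\phi(\tau)}_{\bS_t^{-1}},\,1\Big\}
\qquad\text{and}\qquad
b_t(\tau):=\sum_{h=1}^{H-1}\xi^{(t)}_{s_h,a_h}.
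\]

\subsection{UCBVI with Trajectory Labels}

\begin{algorithm}[H]
In episode $1$ choose actions uniformly at random, and observe $\tau^{(1)}$ and $y^{(1)}$\;
\For{$t=2,\ldots,N$}{
Compute $\hw_t$, $\bS_t$, $N_t$ and $\hP_t$ from the first $t-1$ episodes\;
Play $\pi^{(t)}\in\argmax_\pi\E^\pi_{\hP_t}[\bar\mu_t+b_t]$, and observe $\tau^{(t)}$ and $y^{(t)}$\;
}
\caption{UCBVI with trajectory labels \cite[Algorithm~1]{CPBJ21}.}
\label{alg:ucbvi}
\end{algorithm}

\medskip
To state the bound, put $\bar L:=L(2NH)$ and
\[
\Lambda_1:=2\log\frac{(1+N)^d}{\delta}=\tO(d),\qquad
\Lambda_2:=(32\bar L+8H)\log\frac{(1+N)^{SA}}{\delta}=\tO\big((H+S)SA\big).
\]

\begin{theorem}\label{thm:main}
Let $\bar\delta\in(0,1]$ and run Algorithm~\ref{alg:ucbvi} with $\delta=\bar\delta/(6N)$. Under Assumptions~\ref{a:logistic} and~\ref{a:bounded}, with probability at least $1-\bar\delta$,
\begin{equation}\label{e:explicit}
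\cR(N)\le1+2\beta_N\sqrt{\kappa\Lambda_1N}+3\sqrt{H\Lambda_2N}+\min\Big\{H^2\Lambda_2,\;H\sqrt{\Lambda_2N}\Big\}.
\end{equation}
In particular,
\begin{equation}\label{e:rate}
\cR(N)\le\tO\Big(\Big[H\sqrt{(H+S)SA}+\sqrt{\kappa d}\,\big(d^3+B^{3/2}\big)\Big]\sqrt N\Big).
\end{equation}
\end{theorem}

The bound in \cite[Theorem~3.2]{CPBJ21} is \eqref{e:rate} with the further terms $H^2\sqrt N+(H+S)HSA$, so that theorem follows. Once $N\ge H^3\Lambda_2$, the last two terms of \eqref{e:explicit} are only $\tO(\sqrt{H(H+S)SAN})$.

\paragraph{Proof sketch.}
As in~\cite{CPBJ21}, we bound $V_\star$ by the mean of $\bar\mu_t+b_t$ under $\pi^{(t)}$ and $\hP_t$, and then replace $\hP_t$ by $P$. Each change of kernel uses Lemma~\ref{l:simulation}, which compares the $p$th roots of the two means. For $r$ and $\bar\mu_t$, which lie in $[0,1]$, we take $p=1$. The bonus $b_t$ can be of order $H$, and $p=1$ would multiply the errors $\xi^{(t)}$ by this range. For $b_t$ we take $p=2$, after which the range multiplies only \emph{squared} errors. These have a sum that is polylogarithmic in $N$. The details are in Appendix~\ref{app:regret}.

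\section{Additional Related Work}\label{s:related}

Efroni et al.~\cite{EMM21} studied feedback that is a sum of Markovian rewards along the trajectory. Chen et al.~\cite{CZY+22} treated once-per-episode feedback with general function classes, using a different algorithm based on least-squares confidence sets and an analysis through the eluder dimension. The only earlier analysis of Algorithm~\ref{alg:ucbvi} that we know of is that of~\cite{CPBJ21}, and we keep its use of optimism.

For $p=1$, Lemma~\ref{l:simulation} is a form of the simulation lemma~\cite{KS02}, and the interpolating laws in its proof are those of~\cite{CPBJ21}. The case $p=2$ does a job that is elsewhere done by the $(1+1/H)$ recursion of Azar et al.~\cite{AOM17}, or by a change of measure in Hellinger distance combined with a chain rule~\cite{Jay09,FKQR21}; see \cite[Lemma~C.2]{Zha26} for a recent chain rule for trajectory laws. Our observation is that one use of Minkowski's inequality covers both cases. The square-root tail bound for binomials is due to Okamoto~\cite{Oka59}, and the union bound over sets of states follows Weissman et al.~\cite{WOS+03}. Lemma~\ref{l:sum} is a variant of the standard multiplicative Chernoff bound for adapted sequences, and the telescoping of determinants is standard in linear bandits~\cite{APS11}.

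Mixing likelihood ratios is a classical method~\cite{Rob70}. Kakade and Ng~\cite{KN04} bounded Gaussian mixtures of logistic likelihoods using the smoothness of the loss, and confidence sets for generalized linear models are derived from mixtures in~\cite{LYJ24,KKMM25,CFKN25}. Clerico et al.~\cite{CFKN25} point out that a forecaster used only in the analysis may depend on the true parameter, as our mixture does. The Lipschitz property of $\log\mu'$ is the self-concordance used in~\cite{Bac10,FACF20,RFCG21}. Our proof of Lemma~\ref{l:labels} combines these ideas.

\section{Discussion}\label{s:discussion}

The proof of \eqref{e:explicit} uses only that $\beta_t$ is nondecreasing and at least $\gamma_t$. Running the algorithm with $\gamma_t$ in place of $\beta_t$ therefore replaces $d^3+B^{3/2}$ in \eqref{e:rate} by $d+B\sqrt d$. We have not revisited the second algorithm of~\cite{CPBJ21}, which is computationally efficient under additional assumptions and has regret of order $N^{2/3}$. It would be interesting to know whether its exploration phase can be simplified as well.

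\appendix

\section{Technical Lemmas}

We use the Chernoff bound in the following form \cite[Theorem~1]{Hoe63}. Let $\widehat q$ be the average of $n$ independent Bernoulli variables with mean $q\in(0,1)$. Then $\Pr[\widehat q\ge x]$ for $x\in[q,1]$, and $\Pr[\widehat q\le x]$ for $x\in[0,q]$, are at most $e^{-n\kl(x,q)}$, where $\kl(x,q):=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$.

\begin{lemma}[Okamoto]\label{l:okamoto}
For all $q\in[0,1]$ and $c>0$ we have $\Pr\big[|\sqrt{\widehat q}-\sqrt q|>c\big]\le2e^{-nc^2}$.
\end{lemma}

\begin{proof}
The cases $q\in\{0,1\}$ are trivial. Otherwise $\log z\ge2(1-z^{-1/2})$ gives
\[
\kl(x,q)\ge2-2\sqrt{xq}-2\sqrt{(1-x)(1-q)}\ge(\sqrt x-\sqrt q)^2 .
\]
Take $\sqrt x=\sqrt q\pm c$. If this number is outside $[0,1]$, the corresponding tail is empty.
\end{proof}

\begin{lemma}\label{l:sum}
For $t\in[N]$ let $Z_t\in[0,1]$ be determined by the first $t$ episodes, and suppose that $\prod_{t}(1+Z_t)\le C$ for a constant $C$. Then $\sum_{t}\E_t[Z_t]\le2\log(C/\delta)$ with probability at least $1-\delta$.
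\end{lemma}

\begin{proof}
We have $\E_t[1/(1+Z_t)]\le1-\E_t[Z_t]/2\le e^{-\E_t[Z_t]/2}$. Hence $\prod_t\big(e^{\E_t[Z_t]/2}/(1+Z_t)\big)$ has mean at most one, and the claim follows from Markov's inequality.
\end{proof}

\section{Regret Analysis of Algorithm~\ref{alg:ucbvi}}\label{app:regret}

\subsection{Lemmas Required to Compare the Transition Models}

\begin{lemma}\label{l:rows}
With probability at least $1-\delta$, for all $t\in[N]$, $(s,a)\in\cS\times\cA$, $F\subseteq\cS$ and $p\in\{1,2\}$,
\[
\big|\hP_t(F\mid s,a)^{1/p}-P(F\mid s,a)^{1/p}\big|\le\xi^{(t)}_{s,a}/p .
\]
\end{lemma}

\begin{proof}
Since $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$, it suffices to treat $p=2$. We may draw in advance, for each $(s,a)$, an i.i.d.\ sequence from $P(\cdot\mid s,a)$ that supplies the successive transitions out of $(s,a)$. Then $\hP_t(\cdot\mid s,a)$ is the empirical distribution of its first $n=N_t(s,a)\le NH$ terms. If $\xi(n)=2$ there is nothing to prove. For a fixed $(s,a,F,n)$ with $\xi(n)<2$, Lemma~\ref{l:okamoto} with $c=\xi(n)/2$ bounds the probability of failure by $2e^{-4L(n)}\le\delta/(SA\,2^SNH)$. There are at most $SA\,2^SNH$ such tuples.
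\end{proof}

The next lemma is deterministic, so it applies to policies and functions that depend on the data.

\begin{lemma}\label{l:simulation}
Let $p\ge1$ and $\varepsilon:\cS\times\cA\to[0,\infty)$. Let $K$ and $Q$ be kernels such that
\[
K(F\mid s,a)^{1/p}\le Q(F\mid s,a)^{1/p}+\varepsilon(s,a)\qquad\text{for all $(s,a)$ and all $F\subseteq\cS$}.
\]
Then for every policy $\pi$ and every $f:\Gamma\to[0,1]$,
\[
\big(\E_K^\pi[f]\big)^{1/p}\le\big(\E_Q^\pi[f]\big)^{1/p}+\sum_{h=1}^{H-1}\big(\E_Q^\pi[\varepsilon(s_h,a_h)^p]\big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $m_h$ be the mean of $f$ under $\pi$ when $s_2,\ldots,s_h$ are drawn from $Q$ and the later states from $K$. Thus $m_1=\E_K^\pi[f]$ and $m_H=\E_Q^\pi[f]$. Fix $h<H$, and let $g(\tau_h,s')\in[0,1]$ be the mean of $f$ when $\pi$ is continued under $K$ from the history $(\tau_h,s')$. Draw $\tau_h$ using $\pi$ and $Q$, draw $U$ independently and uniformly from $[0,1]$, and put $F:=\{s':g(\tau_h,s')>U\}$. Averaging over $U$ first shows that
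\[
m_h=\E\big[K(F\mid s_h,a_h)\big]\qquad\text{and}\qquad m_{h+1}=\E\big[Q(F\mid s_h,a_h)\big].
\]
Apply the hypothesis to the random triple $(s_h,a_h,F)$ and take $L^p$ norms. By Minkowski's inequality, $m_h^{1/p}\le m_{h+1}^{1/p}+(\E_Q^\pi[\varepsilon(s_h,a_h)^p])^{1/p}$. Now sum over $h$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:labels}}\label{app:labels}

Fix $t\in[N]$, and write $\bu:=\hw_t-\w_\star$ and $\Delta:=\cL_t(\w_\star)-\cL_t(\hw_t)$. We have $\nabla\cL_t(\hw_t)=0$ and
\[
\nabla^2\cL_t(\w)=\bI+\sum_{q<t}\mu'(\w^\top\x_q)\,\x_q\x_q^\top\;\preceq\;\bG:=\bI+\sum_{q<t}\x_q\x_q^\top .
\]
So Taylor's formula at $\hw_t$ gives both $\cL_t(\hw_t+\z)\le\cL_t(\hw_t)+\norm{\z}_{\bG}^2/2$ for all $\z$, and
\begin{equation}\label{e:taylor}
\Delta=\frac{\norm{\bu}^2}{2}+D,\qquad\text{where}\quad
D:=\sum_{q<t}(\bu^\top\x_q)^2\int_0^1v\,\mu'\big((\w_\star+v\bu)^\top\x_q\big)\,\mathrm{d}v\ge0 .
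\end{equation}

\paragraph{The Gaussian integral.}
For each fixed $\w$ the likelihood ratio $e^{\ell_t(\w_\star)-\ell_t(\w)}$ has mean one, because its $q$th factor has mean one given $\tau^{(q)}$ and the earlier episodes. Hence its average $M_t$ over $\w\sim\mathcal N(\w_\star,\bI)$ also has mean one. Expanding $\norm{\w-\w_\star}^2$ in the Gaussian density, and then substituting $\w=\hw_t+\z$, we get
\begin{align*}
M_t&=(2\pi)^{-d/2}\int e^{\cL_t(\w_\star)-\cL_t(\w)+\w_\star^\top(\w-\w_\star)}\,\mathrm{d}\w\\
&\ge e^{\Delta+\w_\star^\top\bu}\,(2\pi)^{-d/2}\int e^{-\norm{\z}_{\bG}^2/2+\w_\star^\top\z}\,\mathrm{d}\z
\;\ge\;\frac{e^{\Delta+\w_\star^\top\bu}}{\sqrt{\det\bG}} .
\end{align*}
By Markov's inequality, $M_t\le N/\delta$ with probability at least $1-\delta/N$. Suppose that this holds. Since $\det\bG\le(\operatorname{tr}(\bG)/d)^d\le(1+t/d)^d$, we obtain $2\Delta+2\w_\star^\top\bu\le\rho_t$. Adding $\norm{\w_\star}^2\le B^2$ and using \eqref{e:taylor} yields
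\begin{equation}\label{e:key}
\norm{\hw_t}^2+2D\le\rho_t+B^2 .
\end{equation}

\paragraph{The confidence bound.}
By \eqref{e:key}, $\norm{\hw_t}\le B+\sqrt{\rho_t}$. So for $0\le v\le\rho_t^{-1/2}$ the convex combination $\w_\star+v\bu=(1-v)\w_\star+v\hw_t$ is within distance one of the ball of radius $B$. As $\log\mu'$ is $1$-Lipschitz, $\mu'((\w_\star+v\bu)^\top\x_q)\ge1/(e\kappa)$ for these $v$. Restricting the integral in \eqref{e:taylor} to them gives $\sum_{q<t}(\bu^\top\x_q)^2\le2e\kappa\rho_tD$. Using \eqref{e:key} again, together with $\norm{\bu}^2\le2\norm{\hw_t}^2+2B^2$, we find
\[
\norm{\bu}_{\bS_t}^2=\kappa\norm{\bu}^2+\sum_{q<t}(\bu^\top\x_q)^2\le\kappa(4+e\rho_t)(\rho_t+B^2)\le16\kappa\gamma_t^2 .
\]
Finally, $|\mu(\hw_t^\top\phi(\tau))-r(\tau)|\le\frac14|\bu^\top\phi(\tau)|\le\frac14\norm{\bu}_{\bS_t}\norm{\phi(\tau)}_{\bS_t^{-1}}$ for every $\tau$. A union bound over $t\in[N]$ proves the lemma. \qed

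\subsection{The ``Good Event'' and Its Probability}

We measure the uncertainty in episode $t$ about the labels and about the transitions by
\[
X_t:=\E_P^{\pi^{(t)}}\Big[\norm{\phi(\tau)}_{\bS_t^{-1}}^2\Big]
\qquad\text{and}\qquad
Y_t:=\E_P^{\pi^{(t)}}\bigg[\sum_{h=1}^{H-1}\big(\xi^{(t)}_{s_h,a_h}\big)^2\bigg].
\]
Let $\cE_{\mathsf{good}}$ be the event that the conclusions of Lemmas~\ref{l:labels} and~\ref{l:rows} hold, that $\sum_{t=1}^NX_t\le\Lambda_1$, and that $\sum_{t=1}^NY_t\le\Lambda_2$.

\begin{lemma}\label{l:good}
$\Pr[\cE_{\mathsf{good}}]\ge1-4\delta$.
\end{lemma}

\begin{proof}
It suffices to obtain each of the last two bounds from Lemma~\ref{l:sum}. For the first, take $Z_t=\norm{\x_t}^2_{\bS_t^{-1}}\le1$, so that $\E_t[Z_t]=X_t$. Here $1+Z_t=\det\bS_{t+1}/\det\bS_t$, so the product over $t$ telescopes. It is at most $(1+N)^d$, because $\bS_{N+1}\preceq(1+N)\bS_1$.

For the second, take $Z_t=\sum_{h<H}1/(N_t(s_h,a_h)+H)\le1$, where the sum runs along $\tau^{(t)}$. Then
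\[
1+Z_t=1+\sum_{s,a}\frac{N_{t+1}(s,a)-N_t(s,a)}{N_t(s,a)+H}\le\prod_{s,a}\frac{N_{t+1}(s,a)+H}{N_t(s,a)+H},
\]
so the product over $t$ is at most $(1+N)^{SA}$. Moreover $(n+H)\,\xi(n)^2\le16\bar L+4H$ for $0\le n\le NH$, and therefore $Y_t\le(16\bar L+4H)\,\E_t[Z_t]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on $\cE_{\mathsf{good}}$, which has probability at least $1-4\delta\ge1-\bar\delta$. Fix $t\ge2$ and write $\pi=\pi^{(t)}$. Lemma~\ref{l:labels} and $\gamma_t\le\beta_t\le\beta_N$ give
\begin{equation}\label{e:sandwich}
r(\tau)\le\bar\mu_t(\tau)\le r(\tau)+2\sqrt\kappa\,\beta_N\norm{\phi(\tau)}_{\bS_t^{-1}}\qquad\text{for all }\tau,
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
\E_P^\pi[b_t]\le\sum_{h=1}^{H-1}\Big(\E_P^\pi\big[(\xi^{(t)}_{s_h,a_h})^2\big]\Big)^{1/2}\le\sqrt{HY_t}.
\end{equation}
By Lemma~\ref{l:rows}, we may apply Lemma~\ref{l:simulation} to the kernels $P$ and $\hP_t$, in either order, with $p\in\{1,2\}$ and $\varepsilon=\xi^{(t)}/p$. We do so three times.

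First take $K=P$, $p=1$, $f=r$ and the policy $\pi_\star$. By \eqref{e:sandwich} and the choice of $\pi$,
\[
V_\star\le\E_{\hP_t}^{\pi_\star}[r+b_t]\le\E_{\hP_t}^{\pi_\star}[\bar\mu_t+b_t]\le\E_{\hP_t}^{\pi}[\bar\mu_t]+\E_{\hP_t}^{\pi}[b_t].
\]
Next take $K=\hP_t$, $p=1$ and $f=\bar\mu_t$. By \eqref{e:sandwich}, Jensen's inequality and \eqref{e:cs},
\[
\E_{\hP_t}^{\pi}[\bar\mu_t]\le\E_P^\pi[\bar\mu_t+b_t]\le V^{(t)}+2\beta_N\sqrt{\kappa X_t}+\sqrt{HY_t}.
\]
Last take $K=\hP_t$, $p=2$ and $f=b_t/(2H)$. By \eqref{e:cs} and $(x+y)^2\le2x^2+2y^2$,
\[
\E_{\hP_t}^{\pi}[b_t]\le\Big(\sqrt{\E_P^\pi[b_t]}+\sqrt{2H}\cdot\tfrac12\sqrt{HY_t}\Big)^2\le2\sqrt{HY_t}+H^2Y_t .
\]
Together these three displays show that
\[
V_\star-V^{(t)}\le2\beta_N\sqrt{\kappa X_t}+3\sqrt{HY_t}+H^2Y_t .
\]
The first episode contributes at most one to the regret. Summing over $t$ with the Cauchy--Schwarz inequality, we get
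\[
\cR(N)\le1+2\beta_N\sqrt{\kappa\Lambda_1N}+3\sqrt{H\Lambda_2N}+H^2\Lambda_2 .
\]
If $H^2\Lambda_2\le N$, this is \eqref{e:explicit}. Otherwise the minimum in \eqref{e:explicit} exceeds $N$, and \eqref{e:explicit} holds because $\cR(N)\le N$. Since $\beta_N\le(2(1+B+\rho_N^2))^{3/2}=\tO(d^3+B^{3/2})$, the bound \eqref{e:rate} follows. \qed

\end{document}
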